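# The price of dropping the rectangle constraints in the rectangular algorithm for DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rectangular algorithm minimizes a convex function minus $p$ univariate strictly convex functions over a polytope. Its revision by Kuno drops the rectangle constraints from every relaxation so that the solver can be warm-started. We ask how much this can enlarge the smallest branch-and-bound tree. If the usual relaxation admits a tree with $N$ leaves, we show that the revised one admits a tree with at most $\min\{2^{N-1},C^pN\}$ leaves for the same tolerance, where $C$ is an absolute constant. The first bound is attained whenever $N\le p+1$, and the second is optimal up to the value of $C$. We also give instances on which, under $\omega$-subdivision, the usual algorithm solves seven relaxations and the revised one at least $2^{p-1}$.

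**Keywords** Global optimization · DC optimization · Branch-and-bound · Rectangular algorithm · Tree size

## 1 Introduction

A branch-and-bound algorithm can often be accelerated by weakening its relaxation, provided that the tree does not grow too much. The rectangular algorithm of Falk and Soland [6] is a case in point. It bounds a subproblem by replacing each univariate concave term with its secant over the current rectangle and minimizing over the feasible points of that rectangle. For separable concave minimization, Soland [10] observed that one may minimize over the whole feasible set instead. Kuno [7] carried this idea over to DC functions with a separable subtrahend and proved convergence under $\omega$-subdivision. All relaxations then share one feasible set, and each can be started from the solution of the previous one.

In the experiments of [7], this revision roughly halves the computing time. However, the ratio between the numbers of relaxations solved by the revised and usual algorithms rises from about $1.03$ on the smallest problems in Table 1 of [7] to about $1.64$ on the largest. How large can the price of the revision be? To our knowledge, this has not been studied. Smallest trees have been compared for different methods in integer programming (see e.g., [1,4]), and the literature on the cluster problem [5,12] estimates tree sizes near a minimizer from the convergence order of the bound. Neither line of work compares the two relaxations at hand, which have the same objective function.

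Let $p$ be the number of univariate terms in the subtrahend. Let $W(p,N)$ be the worst-case number of leaves of the smallest tree for the revised relaxation, among all instances and tolerances for which the usual relaxation admits a tree with at most $N$ leaves. Our main result is

$$2^{q}(N-q)\ \le\ W(p,N)\ \le\ \min\{2^{N-1},\,C^pN\},\qquad q=\min\{p,N\}-1, \tag{1}$$

where $C$ is an absolute constant. In particular, $W(p,N)=2^{N-1}$ for $N\le p+1$, so that the revision can make a small tree exponentially large, whatever the subdivision rule. For fixed $p$, on the other hand, the smallest tree grows only by a constant factor. This factor does not depend on the functions, the polytope or the tolerance, and no smoothness is required.

The main work lies in the bound $C^pN$; the obvious construction gives only $O(N^p)$ for fixed $p$. Our proof borrows two ideas from computational geometry: skipping the empty scales of a quadtree, as in the linear-size triangulations of Bern, Eppstein and Gilbert [2], and counting pairs of nearby clusters, as in Callahan and Kosaraju [3]. Those constructions are Euclidean. We replace the quadtree with grids adapted to arbitrary strictly convex functions, and keep the dependence on $p$ singly exponential.

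Section 2 defines the two relaxations and their trees. Sections 3 and 4 prove the upper and lower bounds in (1), respectively. Section 5 shows that exponential gaps also occur when the usual algorithm is run with bisection or with $\omega$-subdivision, and explains how the lost bound can be recovered.

## 2 Two relaxations and their trees

Let $g:\mathbb R^n\to\mathbb R$ be convex, and let $h_1,\dots,h_p:\mathbb R\to\mathbb R$ be strictly convex, where $1\le p\le n$. Following [7], we consider

$$\left|\begin{array}{l}\text{minimize }\ f(\mathbf x)=g(\mathbf x)-h(\mathbf x),\qquad h(\mathbf x)=\displaystyle\sum_{j=1}^p h_j(x_j),\\ \text{subject to }\ \mathbf x\in D,\end{array}\right. \tag{2}$$

where $D$ is a polytope with nonempty interior. Let $f^*$ be the optimal value. A *rectangle* is a product $M=\prod_{j=1}^pM_j$ of compact intervals of positive length. We say that $\mathbf x\in\mathbb R^n$ lies in a subset of $\mathbb R^p$ if its first $p$ components do. The smallest rectangle containing $D$ in this sense is denoted by $M^1$.

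### 2.1 The relaxations

For an interval $I$, let $c_j^I$ be the affine function that agrees with $h_j$ at both ends of $I$, and let

$$\gamma_j^I=c_j^I-h_j .$$

This *error* is concave, positive in the interior of $I$ and nonpositive elsewhere. For a rectangle $M$, put

$$c^M(\mathbf x)=\sum_{j=1}^pc_j^{M_j}(x_j),\qquad \gamma^M=c^M-h .$$

The usual relaxation (R) and the revised relaxation $(\overline{\mathrm R})$ give the bounds

$$\beta(M)=\min_{\mathbf x\in D\cap M}\{g(\mathbf x)-c^M(\mathbf x)\},\qquad \overline\beta(M)=\min_{\mathbf x\in D}\{g(\mathbf x)-c^M(\mathbf x)\},$$

respectively, where $\beta(M)=+\infty$ if $D\cap M=\emptyset$. Clearly, $\overline\beta(M)\le\beta(M)\le f(\mathbf x)$ for all $\mathbf x\in D\cap M$.

Both algorithms start from $M^1$ and maintain the least value $\alpha$ of $f$ at the relaxation solutions found so far. Given a tolerance $\epsilon\ge0$, they discard a rectangle once its bound is at least $\alpha-\epsilon$. In each iteration, a remaining rectangle is cut in two perpendicularly to an axis, and the relaxations of both parts are solved. Under *bisection*, a longest side is halved. Under *$\omega$-subdivision*, the cut is $x_j=\omega_j$, where $\boldsymbol\omega$ solves the relaxation and $j$ maximizes $\gamma_j^{M_j}(\omega_j)$ (see [7,11]).

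### 2.2 Smallest trees

A *subdivision* is a family of rectangles obtained from $\{M^1\}$ by finitely many cuts of one member into two. Let $N(\epsilon)$ be the least size of a subdivision all of whose members satisfy $\beta(M)\ge f^*-\epsilon$, or $+\infty$ if there is none. Define $\overline N(\epsilon)$ in the same way with $\overline\beta$. Then $N(\epsilon)\le\overline N(\epsilon)$.

Since $\alpha\ge f^*$, the leaves of every terminating run form such a subdivision, whatever rules are used. Conversely, such a subdivision proves that an optimal incumbent is $\epsilon$-optimal. A tree with $N$ leaves requires $2N-1$ relaxations. The quantity in (1) is

$$W(p,N)=\sup\{\overline N(\epsilon)\mid N(\epsilon)\le N\},$$

where the supremum is over all $\epsilon\ge 0$ and all instances of (2) with $p$ univariate terms.

## 3 Upper bounds on the price

### 3.1 Reduction to a finite set of points

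We say that a rectangle $M$ *avoids* a set $V\subset\mathbb R^p$ if $\gamma^M(\mathbf v)\le0$ for every $\mathbf v\in V$. When $h_j(x)=x^2$ for all $j$, this means that the open ball circumscribed about $M$ contains no point of $V$.

**Lemma 3.1** *Suppose that finitely many rectangles $P$ cover $D$ and satisfy $\beta(P)\ge\tau$. If $M$ avoids the set of their vertices, then $\overline\beta(M)\ge\tau$.*

*Proof* Let $\mathbf x\in D$, and choose $P$ containing $\mathbf x$. At the vertices of $P$ we have $c^M\le h=c^P$. Since $c^M$ and $c^P$ are affine, $c^M\le c^P$ throughout $P$. Hence $g(\mathbf x)-c^M(\mathbf x)\ge g(\mathbf x)-c^P(\mathbf x)\ge\tau$. □

**Proposition 3.2** *It holds that $\overline N(\epsilon)\le2^{N(\epsilon)-1}$.*

*Proof* Assume that $N(\epsilon)$ is finite, and take a subdivision attaining it. Suppose that it uses $n_j$ cuts perpendicular to the $j$th axis, so that $\sum_jn_j=N(\epsilon)-1$. Extend all cuts across $M^1$. The resulting grid has at most $\prod_j(n_j+1)\le2^{N(\epsilon)-1}$ cells. No coordinate of a vertex of the original subdivision is interior to the corresponding side of a cell. Every cell therefore avoids these vertices, and Lemma 3.1 applies. □

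For fixed $p$, this grid may have on the order of $N(\epsilon)^p$ cells. We shall show that a number of rectangles linear in the number of vertices is enough.

### 3.2 Grids adapted to the subtrahend

Fix a set $V\subset M^1$ of $m\ge1$ points. Let $S_j$ consist of their $j$th coordinates and the two ends of $M_j^1$. Through Proposition 3.7, all intervals on the $j$th axis, including sides of rectangles, have their ends in $S_j$. The *height* of such an interval is

$$H(I)=\max\{\gamma_j^I(x)\mid x\in S_j\cap I\}\ \ge 0.$$

**Lemma 3.3** *Let $I,J,J_1,\dots,J_i$ be intervals on the $j$th axis, where $J_1,\dots,J_i$ have disjoint interiors, and let $x\in S_j$.*

*(a) If $J\subset I$, then $\gamma_j^J(x)\le H(I)$. In particular, $H(J)\le H(I)$.*

*(b) If $J_1,\dots,J_i$ lie between $I$ and $x$, then $\gamma_j^I(x)\le-H(J_1)-\dots-H(J_i)$.*

*(c) If $J_1,\dots,J_i\subset I$, then $H(J_1)+\dots+H(J_i)\le2H(I)$.*

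*Proof* (a) We have $c_j^J\le c_j^I$ at the ends of $J$, and hence on $J$. Outside $J$, the error $\gamma_j^J$ is nonpositive.

For the other two assertions, let $\psi=\gamma_j^I$. For any interval $J$, the error $\gamma_j^J$ equals $\psi$ minus the secant of $\psi$ over $J$. Therefore

$$H(J)\le\max_{S_j\cap J}\psi-\min_{S_j\cap J}\psi. \tag{3}$$

(b) The concave function $\psi$ vanishes at both ends of $I$. It thus decreases monotonically from $0$ to $\psi(x)$ as we move from the nearer end of $I$ to $x$. Summing (3) gives the assertion.

(c) Along $S_j\cap I$, the values of $\psi$ rise from $0$ to $H(I)$ and then fall back to $0$. Their total variation is $2H(I)$, and we again sum (3). □

Let $\lambda_0=\max_jH(M_j^1)$. If $\lambda_0=0$, then $M^1$ itself avoids $V$, so assume $\lambda_0>0$. Put $\lambda_k=2^{-k}\lambda_0$, and choose $K$ so that $\lambda_K$ is smaller than every positive height.

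We construct grids from fine to coarse. Let $S_j^k=S_j$ for $k\ge K$. For $k=K-1,\dots,0$, let $S_j^k$ be an inclusion-minimal subset of $S_j^{k+1}$ that contains both ends of $M_j^1$ and whose consecutive points bound intervals of height at most $\lambda_k$. An interval between consecutive points of $S_j^k$ is a *$k$-segment*, and a product of $p$ such segments, one on each axis, is a *$k$-cell*. Cells of different levels $k$ are regarded as different even if they coincide as sets. For every $k\ge0$, the following hold.

- (G1) Each $k$-segment has height at most $\lambda_k$.
- (G2) The union of two adjacent $k$-segments has height greater than $\lambda_k$.
- (G3) Each $k$-cell consists of at most $7^p$ cells of level $k+1$.

Property (G1) holds by construction. Property (G2) follows from minimality if $k<K$, and from strict convexity if $k\ge K$. If a $k$-segment contained eight $(k+1)$-segments, they would form four pairs of total height greater than $4\lambda_{k+1}=2\lambda_k$, contrary to Lemma 3.3(c). This proves (G3). By (G2) and Lemma 3.3(a), the only $0$-cell is $M^1$.

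For $\mathbf x\in M^1$, define its *address* $\mathbf a^k(\mathbf x)\in\mathbb Z^p$ by

$$a_j^k(\mathbf x)=\left|\{z\in S_j^k\cap\operatorname{int}M_j^1\mid z\le x_j\}\right|.$$

The address of a $k$-cell is the common address of its interior points. The *$k$-cell of $\mathbf x$* is the one with address $\mathbf a^k(\mathbf x)$; it contains $\mathbf x$ and the $(k+1)$-cell of $\mathbf x$. Let $d_k$ denote the $\ell_1$ distance between the level-$k$ addresses of points or $k$-cells. Since the grids are nested, each difference $|a_j^k(\mathbf x)-a_j^k(\mathbf x')|$ is nondecreasing in $k$. Since $\sum_{\mathbf z\in\mathbb Z^p}2^{-\|\mathbf z\|_1}=3^p$, the number of $k$-cells within distance $\rho$ of a given one is at most

$$B(\rho)=3^p2^\rho .$$

For a $k$-cell $R$, let

$$A(R)=\{\mathbf v\in V\mid d_k(\mathbf v,R)\le2p\}.$$

If $R'\subset R$ is a cell of a later level, then $A(R')\subset A(R)$, as is seen by measuring both distances from an interior point of $R'$. Only the points of $A(R)$ matter when $R$ is subdivided.

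**Lemma 3.4** *Every rectangle $M$ contained in a $k$-cell $R$ avoids $V\setminus A(R)$.*

*Proof* Let $\mathbf v\in V$, and let $i$ be the absolute difference between the $j$th components of the addresses of $\mathbf v$ and $R$. If $i\ge1$, then $i-1$ segments of level $k$ lie between $M_j$ and $v_j$. Grouping them in adjacent pairs, we obtain from (G2) and Lemma 3.3(b) that

$$\gamma_j^{M_j}(v_j)\le-\lfloor(i-1)/2\rfloor\lambda_k\le(1-i/2)\lambda_k .$$

The last bound also holds for $i=0$, by (G1) and Lemma 3.3(a). Summing over $j$ gives $\gamma^M(\mathbf v)\le(p-d_k(\mathbf v,R)/2)\lambda_k$, which is negative if $\mathbf v\notin A(R)$. □

Refining one level at a time would give a bound proportional to $K$, which is not bounded in terms of $m$ and $p$. The next lemma lets us skip the levels at which the distances within $A(R)$ do not change. Put $r=\lceil\log_2p\rceil$.

**Lemma 3.5** *Let $R$ be a $k$-cell with $A=A(R)\neq\emptyset$, and let*

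$$\ell=\sup\{i\ge k\mid d_i(\mathbf u,\mathbf v)=d_k(\mathbf u,\mathbf v)\text{ for all }\mathbf u,\mathbf v\in A\}. \tag{4}$$

*(a) If $\ell=\infty$, then $R$ can be cut into at most $3^p$ rectangles avoiding $V$.*

*(b) If $k+r<\ell<\infty$, then $R$ can be cut into at most $5^p$ cells of level $\ell-r$ and at most $2p3^p$ rectangles avoiding $V$.*

*Proof* Let $z_j^-$ and $z_j^+$ be the least and greatest $j$th coordinates in $A$, and let $i$ be an integer with $k\le i\le\ell$. Then

$$S_j^i\cap(z_j^-,z_j^+)\cap\operatorname{int}R_j=\emptyset. \tag{5}$$

Indeed, a point of this set would not belong to $S_j^k$, and would increase the distance between the points of $A$ attaining $z_j^-$ and $z_j^+$.

To *trim* a rectangle contained in $R$, cut it along all the hyperplanes $x_j=z_j^\pm$ that meet its interior. This gives at most $3^p$ pieces $M$. A side $M_j$ either has its interior disjoint from $[z_j^-,z_j^+]$, or lies in an $i$-segment by (5). In both cases,

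$$\gamma_j^{M_j}(v_j)\le\lambda_i,\qquad\forall\,\mathbf v\in A. \tag{6}$$

(a) Trim $R$, and let $i\to\infty$ in (6). The pieces avoid $A$, and hence $V$ by Lemma 3.4.

(b) Let $k'=\ell-r$. By (5), the nearest-point projection of $[z_j^-,z_j^+]$ onto $R_j$ lies in some $k'$-segment $J_j\subset R_j$. Extend $J_j$ by two $k'$-segments on each side, as far as $R_j$ allows, and call the result $Q_j$. With at most $2p$ cuts, peel slabs off $R$ until $Q=\prod_jQ_j$ remains. Cut $Q$ into its $k'$-cells, of which there are at most $5^p$, and trim each slab.

Consider a piece $M$ of a slab peeled off along the $j$th axis, say on the right of $Q_j$. The right end of $J_j$ is then interior to $R_j$, so $z_j^+$ does not exceed it. Hence two adjacent $k'$-segments lie between $M_j$ and $v_j$ for every $\mathbf v\in A$. Applying (G2) and Lemma 3.3(b) on this axis, and (6) with $i=\ell$ on the others, we have

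$$\gamma^M(\mathbf v)\le-\lambda_{k'}+(p-1)\lambda_\ell=(p-1-2^r)\lambda_\ell<0 .$$

The left side is symmetric. Thus $M$ avoids $A$, and hence $V$. □

### 3.3 Construction of the tree

We apply the following procedure to $(M^1,0)$.

```
procedure refine(R, k)
  if A(R) = ∅ then
    output R;
  else
    compute ℓ by (4);
    if ℓ = ∞ then
      cut R as in Lemma 3.5(a), and output the pieces;
    else if ℓ ≤ k + r then                                  # step
      cut R into its (k+1)-cells;
      call refine(R', k+1) for each of these cells R';
    else                                                    # jump
      cut R as in Lemma 3.5(b), and output the pieces of the slabs;
      call refine(R', ℓ−r) for each remaining (ℓ−r)-cell R';
    end if
  end if
end.
```

Levels increase strictly along the recursion, and $\ell=\infty$ whenever $k\ge K$. The procedure therefore terminates. By Lemmas 3.4 and 3.5, its output is a subdivision whose members avoid $V$.

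To count them, call a $k$-cell *critical* if it is the $k$-cell of some $\mathbf u\in V$ for which there is $\mathbf v\in V$ with

$$d_k(\mathbf u,\mathbf v)\le4p,\qquad d_{k+1}(\mathbf u,\mathbf v)>d_k(\mathbf u,\mathbf v). \tag{7}$$

**Lemma 3.6** *There are at most $(8p+1)B(4p)\,m$ critical cells over all levels.*

*Proof* Order $V$ arbitrarily. Among the points of $V$ having the same $k$-cell, call the first one their *leader* at level $k$. A leader remains a leader at all later levels, so each point becomes a new leader at most once. Consider a critical $k$-cell with $\mathbf u,\mathbf v$ as in (7), and let $\mathbf u',\mathbf v'$ be their leaders at level $k$.

Suppose first that $\mathbf u$ and $\mathbf u'$, or $\mathbf v$ and $\mathbf v'$, have different $(k+1)$-cells. Then some point becomes a new leader at level $k+1$, and its $k$-cell is within distance $4p$ of the critical cell. This accounts for at most $B(4p)m$ critical cells.

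Otherwise, (7) holds for $\mathbf u',\mathbf v'$, which are therefore distinct. At the first level where both are leaders, one of them is new, and their distance is at most $4p$ by monotonicity. Each cell has at most one leader, so there are at most $B(4p)m$ such unordered pairs. The distance between two distinct leaders is a positive integer, nondecreasing in the level. Hence each pair satisfies (7) as leaders at no more than $4p$ levels, and accounts for at most two critical cells at each. This gives at most $8pB(4p)m$ further cells. □

**Proposition 3.7** *There is an absolute constant $C_0$ such that, for every set $V\subset M^1$ of $m\ge1$ points, some subdivision consists of at most $C_0^pm$ rectangles avoiding $V$.*

*Proof* Say that a $k$-cell $R$ is *marked* if, for some critical cell $Q$ of level between $k$ and $k+r$, the $k$-cell containing $Q$ is within distance $6p$ of $R$. By Lemma 3.6, the number of marked cells is at most

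$$L=(r+1)B(6p)(8p+1)B(4p)\,m .$$

Say that a call refine$(R,k)$ is *active* if $A(R)\ne\emptyset$. Suppose that an active call makes a step or a jump. Any two points of $A(R)$ are within $d_k$-distance $4p$. By the maximality of $\ell$ in (4), the $\ell$-cell of some $\mathbf u\in A(R)$ is therefore critical.

In a step, we have $k\le\ell\le k+r$ and $d_k(\mathbf u,R)\le2p$, so $R$ is marked. In a jump, let refine$(R',k')$ be an active child call, where $k'=\ell-r$. Choose $\mathbf w\in A(R')\subset A(R)$. Then

$$d_{k'}(\mathbf u,R')\le d_{k'}(\mathbf u,\mathbf w)+2p=d_k(\mathbf u,\mathbf w)+2p\le6p,$$

so $R'$ is marked.

No cell is the argument of two calls, because calls of the same level have disjoint interiors. Every active call other than the first is thus made either on a marked cell, or on one of the at most $7^p$ children of a marked cell. There are consequently at most $1+(7^p+1)L$ active calls.

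Each active call outputs at most $2p3^p$ rectangles and makes at most $7^p$ inactive calls, each of which outputs one rectangle. The total is at most

$$(2p3^p+7^p)\left(1+(7^p+1)L\right)\le C_0^pm$$

for a suitable absolute constant $C_0$. □

The upper bound in (1) follows.

**Theorem 3.8** *There is an absolute constant $C$ such that, for every instance of (2) and every $\epsilon\ge0$,*

$$\overline N(\epsilon)\le\min\left\{2^{N(\epsilon)-1},\ C^pN(\epsilon)\right\}.$$

*Proof* The first bound is Proposition 3.2. If $N(\epsilon)$ is finite, a subdivision attaining it has at most $2^pN(\epsilon)$ vertices. Apply Proposition 3.7 to them, and then Lemma 3.1. This gives the second bound with $C=2C_0$. □

Note that Lemma 3.1 needs only a cover of $D$. Hence $\overline N(\epsilon)\le C^pN$ holds whenever $D$ is covered by $N$ subrectangles of $M^1$ with $\beta\ge f^*-\epsilon$, even if they overlap or do not come from a tree.

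## 4 Lower bounds on the price

Since $g-c^M=f-\gamma^M$, every optimal solution $\mathbf v$ of (2) satisfies

$$\overline\beta(M)\le f^*-\gamma^M(\mathbf v), \tag{8}$$

whether or not $\mathbf v$ lies in $M$. No growth of $g$ away from $\mathbf v$ can improve this estimate, whereas (R) benefits from such growth. We combine this observation with a volume argument.

**Theorem 4.1** *Let $p,N\ge1$, $q=\min\{p,N\}-1$ and $\epsilon>0$. There is an instance of (2), with $D$ a rectangle, $g$ piecewise linear and all $h_j$ quadratic, such that*

$$N(\epsilon)\le N,\qquad\overline N(\delta)\ge\exp(-\delta)\,2^q(N-q),\quad\forall\,\delta\ge0 .$$

*Consequently, $W(p,N)\ge2^q(N-q)$.*

*Proof* Let $n=p$, and put

$$b=N-q,\qquad\eta=\frac{\min\{\epsilon,1\}}{2p},\qquad\Lambda=\frac{q+b^2}{\eta}.$$

Define $D=\prod_jD_j$ and $g(\mathbf x)=\sum_jg_j(x_j)$ as follows. For $j\le q$, let

$$D_j=[-1,1],\qquad h_j(x)=x^2,\qquad g_j(x)=\max\{x,-\Lambda x\}.$$

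For $j>q$, let $h_j(x)=2x^2$, and let $g_j$ interpolate $h_j$ linearly between consecutive integers. Take $D_{q+1}=[0,b]$, and $D_j=[0,1]$ for $j>q+1$.

We have $g_j\ge h_j$ on $D_j$ for every $j$. Hence $f^*=0$, and every integer point $\mathbf v\in D$ with $v_1=\dots=v_q=0$ is optimal.

We first construct a tree for (R). For $j=1,\dots,q$ in turn, cut off the part $x_j\le-\eta$. On this part, $g_j\ge\Lambda\eta$. The first $q$ secants are at most $1$ there, and $g_1,\dots,g_q$ are nonnegative. Variable $q+1$ contributes at least $\min_x(2x^2-2bx)=-b^2/2$ to $g-c^M$, and the later variables contribute zero. The bound is thus at least $\Lambda\eta-q-b^2/2\ge0$.

Cut the remaining rectangle into $b$ pieces at the integer values of $x_{q+1}$. On each piece, the variables $j>q$ contribute zero. For $j\le q$, the secant over $[-\eta,1]$ is $(1-\eta)x+\eta$, which is at most $g_j(x)+\eta$. The bound is thus at least $-q\eta\ge-\epsilon$. This proves $N(\epsilon)\le q+b=N$.

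Next, let $M=\prod_j[s_j,t_j]\subset D$ satisfy $\overline\beta(M)\ge-\delta$, and write $w_j=t_j-s_j$. Let $v_j=0$ for $j\le q$, and let $v_j$ be an integer nearest to $(s_j+t_j)/2$ for $j>q$. Then $\mathbf v$ is optimal. For $j\le q$, the inequality $(1+s_j)(1-t_j)\ge0$ gives

$$\gamma_j^{M_j}(v_j)=-s_jt_j\ge w_j-1 .$$

For $j>q$, we have

$$\gamma_j^{M_j}(v_j)=\frac{w_j^2}{2}-2\left(v_j-\frac{s_j+t_j}{2}\right)^2\ge\frac{w_j^2-1}{2}\ge w_j-1 .$$

Together with (8), these imply

$$\ln\operatorname{vol}(M)\le\sum_{j=1}^p(w_j-1)\le\gamma^M(\mathbf v)\le\delta .$$

Since $\operatorname{vol}(D)=2^qb$, the bound on $\overline N(\delta)$ follows. Finally, take $\delta=\epsilon<1/(2^qb)$. The integer $\overline N(\epsilon)$ then exceeds $2^qb-1$, which proves the last assertion. □

Theorems 3.8 and 4.1 establish (1). For $N\le p+1$, we have $2^q(N-q)=2^{N-1}$, and the two bounds coincide.

The gap does not depend on a tiny tolerance. For $N=p+1$, it remains exponential even if the revised algorithm is allowed the tolerance $\delta=p/2$. Moreover, $g$ can be made linear by adding bounded epigraph variables, which changes neither bound. The same gap therefore occurs for the separable concave programs treated in [6,10].

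## 5 Comparison under standard subdivision rules

The small tree in Theorem 4.1 uses cuts chosen with knowledge of the instance. We now show that exponential gaps also occur when the usual algorithm chooses its own cuts. The results hold for every rule of selecting rectangles and breaking ties.

### 5.1 Bisection

**Proposition 5.1** *Let $\epsilon>0$, and let $\kappa\ge1$ be an integer with $2p4^{-\kappa}\le\epsilon$. There is an instance on which the usual algorithm with bisection solves at most $2p\kappa+1$ relaxations, while $\overline N(\epsilon)\ge\exp(-\epsilon/4)(3/2)^p$.*

*Proof* Take $D=[-1,2]^p$, $h_j(x)=x^2$ and $g(\mathbf x)=4p2^\kappa\|\mathbf x\|_1$. Then $f^*=f(\mathbf 0)=0$. All secants have slopes of absolute value at most $4$. Hence $\mathbf 0$ is the unique solution of (R) for every rectangle containing it, and $\alpha=0$ from the first iteration.

After a side containing $0$ has been halved $i$ times, its ends have absolute values $2^{-i}$ and $2^{1-i}$. The half removed at that time is at distance $2^{-i}$ from $0$. For $i\le\kappa$, we have $g\ge4p\ge c^M$ on the corresponding rectangle $M$, which is therefore discarded. After $p\kappa$ cuts, the rectangle containing $\mathbf 0$ has bound $-2p4^{-\kappa}\ge-\epsilon$, and it too is discarded.

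For $[s,t]\subset[-1,2]$, the inequality $(2+s)(2-t)\ge0$ gives

$$-st\ge2(t-s)-4\ge4\ln\frac{t-s}{2}.$$

By (8), every $M\subset D$ with $\overline\beta(M)\ge-\epsilon$ has volume at most $2^p\exp(\epsilon/4)$. Since $\operatorname{vol}(D)=3^p$, the assertion follows. □

### 5.2 $\omega$-subdivision

For $\omega$-subdivision we use a different mechanism: a solution of $(\overline{\mathrm R})$ outside the rectangle leads the rule to branch on useless variables. That a change of relaxation can mislead a branching rule at exponential cost is known in integer programming [4,8].

**Theorem 5.2** *For each $p\ge3$, there is an instance with the following property. For every $\epsilon\in[0,1/2]$, the usual algorithm with $\omega$-subdivision solves exactly seven relaxations, while the revised algorithm with $\omega$-subdivision solves at least $2^{p-1}$.*

*Proof* Let

$$T_0=[-20,20]\times[-2,2],\qquad h_1(x)=x^2/20,\qquad h_2(x)=4x^2 .$$

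Assign the values $8,10,24,10$, respectively, to

$$\mathbf z^1=(0,0),\quad\mathbf z^2=(-3,-1),\quad\mathbf z^3=(20,1),\quad\mathbf z^4=(1,1),$$

and the value $100$ to the four corners of $T_0$. Let $g_0$ be the lower convex envelope of these eight values, extended to $\mathbb R^2$ as the maximum of its affine pieces. Thus, for $\mathbf z\in T_0$, the value $g_0(\mathbf z)$ is the least weighted average of the assigned values over all representations of $\mathbf z$ as a convex combination of the eight points.

Put $u(x_1,x_2)=20x_2-x_1$ and $\eta=1/(200p)$. The instance has $D=T_0\times[0,20]^{p-2}$, $h_j(x)=x^2$ for $j\ge3$, and

$$g(\mathbf x)=g_0(x_1,x_2)+\sum_{j=3}^p\left(20x_j+\eta\,|x_j-u(x_1,x_2)|\right).$$

Each assigned value is at least $h_1+h_2$ at its point, and so $g_0\ge h_1+h_2$ on $T_0$. It follows that $f^*=f(\mathbf z^3,\mathbf 0)=0$.

Table 1 lists the assigned values minus the sum of the first two secants for seven rectangles. The corresponding entries for the corners of $T_0$ are all at least $64$.

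**Table 1** Assigned values minus secants

| Rectangle | Sum of secants | $\mathbf z^1$ | $\mathbf z^2$ | $\mathbf z^3$ | $\mathbf z^4$ |
|---|---|---|---|---|---|
| $T_0$ | $36$ | **−28** | −26 | −12 | −26 |
| $T_1=[-20,0]\times[-2,2]$ | $-x_1+16$ | −8 | **−9** | 28 | −5 |
| $T_2=[0,20]\times[-2,2]$ | $x_1+16$ | −8 | −3 | **−12** | −7 |
| $T_3=[-20,0]\times[-2,-1]$ | $-x_1-12x_2-8$ | 16 | 3 | 64 | 31 |
| $T_4=[-20,0]\times[-1,2]$ | $-x_1+4x_2+8$ | 0 | 3 | 32 | **−1** |
| $T_5=[0,20]\times[-2,1]$ | $x_1-4x_2+8$ | 0 | 1 | 0 | 5 |
| $T_6=[0,20]\times[1,2]$ | $x_1+12x_2-8$ | 16 | 33 | 0 | 5 |

Suppose that $M_1\times M_2$ is one of $T_0,T_1,T_2,T_4$. We claim that, for any fixed $x_3,\dots,x_p$, the unique minimizer of $g-c^M$ over $(x_1,x_2)\in T_0$ is the point with the bold entry. Indeed, suppose that a convex combination attaining $g_0(x_1,x_2)$ puts weight $\theta>0$ on the other points. Then the tabulated part exceeds its minimum by at least $\theta$. Since $|u|\le60$ on $T_0$, the remaining terms decrease by at most $120p\eta\theta<\theta$. This proves the claim.

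Write $\widetilde T_i=T_i\times[0,20]^{p-2}$. The secant of $h_j$ over $[0,20]$ is $20x$, and $u$ takes the values $0,-17,0,19$ at $\mathbf z^1,\dots,\mathbf z^4$. Hence both relaxations on $\widetilde T_0,\widetilde T_1,\widetilde T_2$ have the unique solutions $(\mathbf z^1,\mathbf 0),(\mathbf z^2,\mathbf 0),(\mathbf z^3,\mathbf 0)$, respectively, with bounds below $-8$. The errors on the first two axes are $(20,16)$, $(2.55,12)$ and $(0,12)$, and all other errors vanish. Both algorithms therefore cut $\widetilde T_0$ into $\widetilde T_1,\widetilde T_2$ and obtain $\alpha=0$. When selected, $\widetilde T_1$ is cut into $\widetilde T_3,\widetilde T_4$, and $\widetilde T_2$ into $\widetilde T_5,\widetilde T_6$.

The rows of $T_3,T_5,T_6$ are nonnegative, so these three rectangles are discarded. Adding $x_1$ to the row of $T_4$ gives $0,0,52,0$, and at least $44$ at the corners. Thus $g-c^{\widetilde T_4}\ge-x_1\ge0$ on $\widetilde T_4$. The usual algorithm discards this rectangle as well, and stops after seven relaxations.

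For the revised algorithm, consider any $M$ such that $M_1\times M_2=T_4$ and each other side is $[0,20]$, $[0,19]$ or $[19,20]$. By the claim, the solution $\boldsymbol\omega$ of $(\overline{\mathrm R})$ has $(\omega_1,\omega_2)=\mathbf z^4$. According to the side $M_j$, the component $\omega_j$ minimizes

$$\eta|x-19|,\qquad x+\eta|x-19|,\qquad\text{or}\qquad19(20-x)+\eta|x-19|$$

over $[0,20]$. It is therefore $19$, $0$ or $20$, with error $19$, $0$ or $0$, respectively. Moreover,

$$\overline\beta(M)\le-1+19p\eta<-1/2,$$

so $M$ is not discarded. The errors on the first two axes are $-1.05$ and $8$. As long as some side with $j\ge3$ is $[0,20]$, the rule therefore cuts such a side at $19$.

Any terminating run thus contains a complete binary tree of depth $p-2$ rooted at $\widetilde T_4$. Together with $\widetilde T_0$, this accounts for $2^{p-1}$ relaxations. □

In this example, Proposition 3.2 gives $\overline N(0)\le8$. Unlike in Theorem 4.1 and Proposition 5.1, a different subdivision rule would remove the gap.

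### 5.3 Recovering the usual bound

The relaxation $(\overline{\mathrm R})$ keeps the feasible set $D$, and takes its secants over $M$ itself. Only the first of these features is needed for a warm start. If the second is given up, Lagrangian duality restores the usual bound in a geometric form. Multipliers for branching constraints serve the same purpose in neural network verification [13].

**Proposition 5.3** *Suppose that $h_j(x)/|x|\to\infty$ as $|x|\to\infty$ for every $j$. Then*

$$\beta(M)=\sup\{\overline\beta(M')\mid M'\supset M\},$$

*where the rectangles $M'$ need not lie in $M^1$.*

*Proof* If $M'\supset M$, then $c^{M'}\ge c^M$ on $M$, and hence $\overline\beta(M')\le\beta(M)$. Conversely, let $M=\prod_j[s_j,t_j]$, and for $\mu_j,\nu_j\ge0$ put

$$l_j(x)=c_j^{M_j}(x)+\mu_j(x-s_j)+\nu_j(t_j-x).$$

The function $g(\mathbf x)-\sum_jl_j(x_j)$ is continuous, convex in $\mathbf x$ and affine in $(\boldsymbol\mu,\boldsymbol\nu)$. Since $D$ is compact and convex, the minimax theorem [9] allows us to exchange the minimum over $D$ and the supremum over the multipliers. This gives

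$$\beta(M)=\sup_{\boldsymbol\mu,\boldsymbol\nu\ge\mathbf 0}\ \min_{\mathbf x\in D}\Big\{g(\mathbf x)-\sum_{j=1}^pl_j(x_j)\Big\}.$$

The set $M_j'=\{x\mid l_j(x)\ge h_j(x)\}$ is a compact interval containing $M_j$, and $l_j=h_j$ at its ends. The inner minimum is therefore $\overline\beta(M')$. □

Thus the usual bound can be approached by changing only the linear term of the objective, at the cost of solving several problems over $D$ for each rectangle.

Two questions remain. Our constant $C$ is large, and we have made no attempt to optimize it; Theorem 4.1 shows only that it cannot be less than $2$. We also do not know whether $\overline N(\epsilon)$ can be exponentially large when the usual algorithm with $\omega$-subdivision needs only polynomially many relaxations.
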